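\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbf C}
\newcommand{\dd}{\mathbf d}
\newcommand{\KL}{\mathcal{KL}}

\title[Minimum Restraint Functions: a short proof]{Minimum Restraint Functions\\ and unbounded controls: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For an exit-time problem with nonnegative running cost and possibly unbounded controls, Lai, Motta and Rampazzo derived asymptotic controllability and a bound on the value function from the existence of a locally semiconcave \emph{$p_0$-Minimum Restraint Function} $W$. We give a short proof, based on a greedy choice of constant-control arcs. The dynamics and the cost need only be continuous in the state for each control value.

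The bound $V\le W/p_0$, for $p_0>0$, is proved on any open state space $\Omega$. The $\KL$ estimate is proved in its original form when $\Omega=\R^n$. When $\Omega\neq\R^n$ that form can fail, as we show by an example. In this case we prove it on each sublevel set of $W$ below the boundary value, and we prove a global version in which the initial distance from the target carries a weight that blows up at $\partial\Omega$.
\end{abstract}

\maketitle

\section{Introduction}

This note concerns the exit-time problem
\begin{align}
&\dot x=f(x,u),\qquad x(0)=z,\label{sys}\\
&(x(t),u(t))\in(\Omega\setminus\T)\times U,\qquad \lim_{t\to T_x^-}\dd(x(t))=0,\label{constr}\\
&V(z):=\inf_{(x,u)}\int_0^{T_x}l(x(t),u(t))\,dt.\label{value}
\end{align}
Here: i) $\Omega\subseteq\R^n$ is open and $U\subseteq\R^m$ is any nonempty set; ii) the \emph{target} $\T\subsetneq\Omega$ is a nonempty closed subset of $\R^n$ with compact boundary, and $\dd$ is the distance from $\T$; iii) $l\geq0$; iv) the \emph{exit time} $T_x$ may be infinite.

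Given $p_0\ge0$, a \emph{$p_0$-Minimum Restraint Function} is a locally semiconcave, positive definite, proper function $W$ such that
\begin{equation}\label{MRF}
\inf_{u\in U}\big\{\langle p,f(x,u)\rangle+p_0\,l(x,u)\big\}<0
\qquad\forall x\in\Omega\setminus\T,\quad\forall p\in D^*W(x).
\end{equation}
Its values stay below a level $W_0\le+\infty$, which is its limit at $\partial\Omega$ (see Definition \ref{defMRF}). The notion is due to Motta and Rampazzo \cite{MR13}, who worked with a compact $U$. Lai, Motta and Rampazzo \cite{LMR16} treated unbounded control sets under the following condition.

\medskip
\noindent{\bf Hypothesis A}: \emph{The map $(l,f)/(1+|(l,f)|)$ is uniformly continuous on $\mathcal K\times U$ whenever $\mathcal K\subset\Omega\setminus\T$ is compact.}
\medskip

Their main result, \cite[Theorem 1.1]{LMR16}, states that if such a $W$ exists then \eqref{sys} is globally asymptotically controllable to $\T$ and, when $p_0>0$, $V\le W/p_0$. We shall only need a consequence of Hypothesis {\bf A} (see Remark \ref{remA}):

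\medskip
\noindent{\bf Hypothesis A$_0$}: \emph{For each $u\in U$, the map $(l,f)(\cdot,u)$ is continuous on $\Omega\setminus\T$.}
\medskip

To state the theorem, we set
\[
\omega(z):=\dd(z)\left(1+\frac1{\operatorname{dist}(z,\partial\Omega)}\right)\qquad\forall z\in\Omega,
\]
with the understanding that $\omega=\dd$ when $\Omega=\R^n$.

\begin{theorem}\label{main}
Let Hypothesis {\bf A$_0$} hold, let $p_0\geq0$, and let $W$ be a $p_0$-Minimum Restraint Function. Then there are $\beta\in\KL$ and, for each $z\in\Omega\setminus\T$, an admissible pair $(x,u)$ from $z$, with $u$ piecewise constant, having the following properties.
\begin{itemize}
\item[{\bf (i)}] One has
\begin{equation}\label{KLomega}
\dd(x(t))\le\beta(\omega(z),t)\qquad\forall t\in[0,T_x[.
\end{equation}
In particular, if $\Omega=\R^n$, system \eqref{sys} is globally asymptotically controllable to $\T$. For any $\Omega$ and any $\sigma\in\,]0,W_0[$ there is $\beta_\sigma\in\KL$ such that
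\begin{equation}\label{KLsigma}
\dd(x(t))\le\beta_\sigma(\dd(z),t)\qquad\forall t\in[0,T_x[,\quad\text{whenever }W(z)\le\sigma.
\end{equation}
\item[{\bf (ii)}] If $p_0>0$, then
\[
V(z)\le\int_0^{T_x}l(x(t),u(t))\,dt<\frac{W(z)}{p_0}.
\]
\end{itemize}
\end{theorem}

This contains part (ii) of \cite[Theorem 1.1]{LMR16} for every $\Omega$, and part (i) for $\Omega=\R^n$. For $\Omega\ne\R^n$, part (i) as printed there asks for \eqref{KLsigma} with a function that does not depend on $\sigma$. \emph{That assertion is false in general}: Subsection \ref{example} gives a scalar counterexample. The argument in \cite{LMR16} builds its $\KL$ function after fixing $\sigma<W_0$, so it corresponds to \eqref{KLsigma}. Estimate \eqref{KLomega} is a valid global version.

The proof in \cite{LMR16} first rescales time to make the dynamics bounded. It then turns \eqref{MRF} into a uniform inequality, bounds the controls in terms of the level of $W$, and estimates the errors of a sample-and-hold scheme, with a new mesh for each strip between two level sets. Later work recovers controllability from the stronger property of sample stabilizability \cite{LM20,LM21}, through a further concatenation over strips \cite[Theorem 2.9]{LM22}. A different proof, which allows a merely continuous $W$, is given in \cite{LM23}. It rests on a viscosity super-optimality principle and assumes a compact $U$ and locally Lipschitz data.

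None of these steps is needed here. We let $g(z)$ be the supremum of the amounts by which a short constant-control arc from $z$ lowers $W+p_0\int l$. By differentiating a single paraboloid that touches $W$ from above, we see that $g$ is locally bounded away from zero. We then always follow an arc that achieves at least $g/2$, and one telescoping sum gives both parts of the theorem. Since $W$ is required to decrease only at the \emph{endpoints} of the arcs, there are no discretization errors to estimate. Since the local argument uses just one control value, the size of $U$ plays no role.

The ingredients have precedents. State-dependent sampling, with a Lyapunov function that decreases at the end of each arc and has controlled overshoot, is used by Tsinias and Theodosis \cite{Tsi12,TT14} for stabilization without a cost. Piecewise quadratic approximations of a value function, combined with locally constant controls, are used by Ancona and Bressan \cite{AB07}. Taking half of the best available decrease is the device familiar from proofs of Ekeland's principle \cite{Eke79}. Weights like $\omega$ are the proper indicators of stability theory (see \cite{TP00}), and smoothing a monotone bound by averaging is standard. Our contribution is to combine these ideas into a short proof of Theorem \ref{main}.

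The rest of this section fixes the terminology. Section \ref{secmain} deduces the theorem from the lower bound on $g$ and presents the counterexample. Section \ref{secstep} proves the lower bound.

\subsection{Preliminary concepts and notation}

We write $D:=(\Omega\setminus\T)\cup\partial\T$, and $B(z,r)$ for the closed ball with center $z$ and radius $r$. The set $\N$ includes $0$.

\begin{definition}
A pair $(x,u)$ defined on $[0,T_x[$, with $0<T_x\le+\infty$, is \emph{admissible from $z$} if $u\in L^\infty_{loc}([0,T_x[,U)$, $x$ is a locally absolutely continuous solution of \eqref{sys}, and \eqref{constr} holds. The infimum in \eqref{value} is taken over these pairs. We call $u$ \emph{piecewise constant} if it is a step function on each compact subinterval of $[0,T_x[$.
\end{definition}

The class $\KL$ consists of the continuous maps $\beta:[0,+\infty[^2\to[0,+\infty[$ such that each $\beta(\cdot,t)$ vanishes at $0$ and is strictly increasing and unbounded, while each $\beta(r,\cdot)$ decreases to $0$.

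\begin{definition}\label{GAC}
System \eqref{sys} is \emph{globally asymptotically controllable} (GAC) \emph{to $\T$} if, for some $\beta\in\KL$, every $z\in\Omega\setminus\T$ has an admissible pair with $\dd(x(t))\le\beta(\dd(z),t)$ for all $t\in[0,T_x[$.\footnote{In \cite{LMR16} the trajectory is continued after $T_x$ by a point of $\partial\T$, so that the inequality is trivial for $t\ge T_x$.}
\end{definition}

\begin{definition}
A continuous function $W$ on an open set is \emph{locally semiconcave} if for each compact subset $\mathcal K$ there is $\rho\ge0$ such that
\begin{equation}\label{sc}
W(y_1)+W(y_2)-2W\Big(\frac{y_1+y_2}2\Big)\le\rho|y_1-y_2|^2\qquad\text{whenever }[y_1,y_2]\subset\mathcal K.
\end{equation}
The set $D^*W(x)$ of \emph{limiting gradients} consists of the limits of $\nabla W(x_k)$ along sequences of differentiability points $x_k\to x$, $x_k\neq x$.
\end{definition}

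A locally semiconcave function is locally Lipschitz, so $D^*W(x)\ne\emptyset$ by Rademacher's theorem (see \cite{CS04}). We also use Peano's theorem \cite[Chapter II]{Har64} in this form: \emph{if $G:B(z,a)\to\R^n$ is continuous and $\tau\max|G|\le a$, then $\dot y=G(y)$, $y(0)=z$ has a $C^1$ solution $y:[0,\tau]\to B(z,a)$.}

\section{$p_0$-Minimum Restraint Functions}\label{secmain}

\subsection{The main result}

\begin{definition}\label{defMRF}
Let $p_0\ge0$. A continuous map $W:D\to[0,+\infty[$ is a \emph{$p_0$-Minimum Restraint Function} if:
\begin{itemize}
\item[i)] $W=0$ on $\partial\T$, while on $\Omega\setminus\T$ it is positive, locally semiconcave, and satisfies \eqref{MRF};
\item[ii)] there is $W_0\in\,]0,+\infty]$ such that $W<W_0$ on $D$, $W$ tends to $W_0$ at each point of $\partial\Omega$, and $\{W\le\sigma\}$ is compact for each $\sigma<W_0$.\footnote{The definition in \cite{LMR16} asks for compactness at all levels, which implies this condition.}
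\end{itemize}
\end{definition}

\begin{remark}\label{remA}
Hypothesis {\bf A} implies Hypothesis {\bf A$_0$}, because $\xi\mapsto\xi/(1+|\xi|)$ has the continuous inverse $\zeta\mapsto\zeta/(1-|\zeta|)$ on the open unit ball. The converse fails even for control-affine systems. Take $\Omega=\R^2$, $\T=\{0\}$, $U=\R$, $l=0$ and $f(x,u)=(-x_1,-x_2+x_1u)$. With $u=k$, the field $f$ equals $(0,-1)$ at $x=(0,1)$ and $(-1/k,0)$ at $x=(1/k,1)$, which rules out Hypothesis {\bf A}.
\end{remark}

From now on, the assumptions of Theorem \ref{main} are in force.

\begin{definition}\label{defarc}
An \emph{arc from $z\in\Omega\setminus\T$} consists of a time $\tau\in\,]0,1]$, a value $v\in U$, and a $C^1$ path $y:[0,\tau]\to\Omega\setminus\T$ such that
\[
\dot y=f(y,v),\qquad y(0)=z,\qquad \dd(y(t))\le2\dd(z)\quad\forall t\in[0,\tau].
\]
Its \emph{gain} is the number
\[
W(z)-W(y(\tau))-p_0\int_0^\tau l(y(t),v)\,dt.
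\]
We let $g(z)$ be the supremum of the gains of all arcs from $z$. Clearly $g(z)\le W(z)$.
\end{definition}

The next statement, proved in Section \ref{secstep}, is the only place where semiconcavity and \eqref{MRF} are used.

\begin{proposition}\label{gain}
On each compact subset of $\Omega\setminus\T$, the function $g$ has a positive lower bound.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: the trajectories.} Since $0<g<+\infty$, we can fix for each $z\in\Omega\setminus\T$ an arc from $z$ with gain at least $g(z)/2$. Starting at $z_0:=z$, follow the arc fixed for $z_0$ to its endpoint $z_1$, then the arc fixed for $z_1$, and so on. Let $t_j$ be the time at which $z_j$ is reached, so that $t_j\le j$, and let $T_x:=\lim_jt_j$. We obtain a solution $x:[0,T_x[\,\to\Omega\setminus\T$ of \eqref{sys} with a piecewise constant control $u$, and
\begin{equation}\label{over}
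\dd(x(t))\le2\dd(z_j)\qquad\forall t\in[t_j,t_{j+1}[.
\end{equation}
The sequence $W(z_j)$ is decreasing, and adding up the gains gives
\begin{equation}\label{key}
W(z_j)+p_0\int_0^{t_j}l(x(t),u(t))\,dt+\frac12\sum_{i<j}g(z_i)\le W(z)\qquad\forall j\in\N.
\end{equation}
If $p_0>0$, letting $j\to\infty$ shows that the total cost is at most $(W(z)-g(z)/2)/p_0$. So {\bf (ii)} will follow once $(x,u)$ is known to be admissible.

\smallskip
\emph{Step 2: uniform convergence.} For $r>0$ and $t\in\R$, set
\[
b(r,t):=\sup\big\{2\dd(z_j):\ z\in\Omega\setminus\T,\ \omega(z)\le r,\ j\in\N,\ j>t-1\big\}.
\]
This function is nondecreasing in $r$, nonincreasing in $t$, and equal to $b(r,0)$ for $t\le0$. We claim that it is finite and that
\begin{equation}\label{limits}
\lim_{r\to0^+}b(r,0)=0,\qquad\lim_{t\to+\infty}b(r,t)=0\quad\forall r>0.
\end{equation}

The set $\{y\in D:\omega(y)\le r\}$ is compact, because $\partial\T$ is bounded and $\omega\to+\infty$ at each point of $\partial\Omega$. Hence we may define
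\[
w(r):=\max\{W(y):y\in D,\ \omega(y)\le r\}<W_0,
\]
and, for $0\le\sigma<W_0$,
\[
\delta(\sigma):=\max\{\dd(y):y\in D,\ W(y)\le\sigma\}.
\]
As $r,\sigma\downarrow0$, both families of compact sets decrease to $\partial\T$, where $W=\dd=0$. So $w(r)\to0$ and $\delta(\sigma)\to0$. Since $W(z_j)\le W(z)$, we have $b(r,0)\le2\delta(w(r))$. This gives finiteness and the first limit.

Now fix $r>0$ and $\varepsilon\in\,]0,W_0[$. By Proposition \ref{gain}, $g\geq\gamma$ on the compact set $\{\varepsilon\le W\le w(r)\}$, for some $\gamma>0$. If $\omega(z)\le r$ and $W(z_j)\ge\varepsilon$, then $z_0,\dots,z_j$ all lie in this set, and \eqref{key} yields $j\gamma/2\le w(r)$. Thus $b(r,t)\le2\delta(\varepsilon)$ for $t\ge1+2w(r)/\gamma$, which gives the second limit.

By \eqref{over}, $\dd(x(t))\le b(\omega(z),k)$ for all $k\in\N$ and $t\in[t_k,T_x[$. Hence $\dd(x(t))\to0$ as $t\to T_x^-$, whether or not $T_x$ is finite, and $(x,u)$ is admissible. Moreover, $t\in[t_j,t_{j+1}[$ implies $j>t-1$, so that
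\begin{equation}\label{bb}
\dd(x(t))\le b(\omega(z),t)\qquad\forall t\in[0,T_x[.
\end{equation}

\smallskip
\emph{Step 3: a $\KL$ majorant.} The function $b$ is Borel, being monotone in $r$ and a step function of $t$ with jumps only at integers. Set $\beta(0,t):=0$ and, for $r>0$,
\[
\beta(r,t):=re^{-t}+\int_1^2\!\!\int_0^1b(ar,t-s)\,ds\,da
=re^{-t}+\frac1r\int_r^{2r}\!\!\int_{t-1}^tb(r',t')\,dt'\,dr'.
\]
The first expression shows that $\beta$ is strictly increasing and unbounded in $r$, decreasing in $t$, and
\[
b(r,t)\le\beta(r,t)\le re^{-t}+b(2r,t-1).
\]
The second shows that $\beta$ is continuous where $r>0$, since $b$ is locally bounded. By \eqref{limits} and the upper bound, $\beta$ is also continuous where $r=0$ and tends to $0$ as $t\to+\infty$. So $\beta\in\KL$, and \eqref{KLomega} follows from \eqref{bb}.

Finally, on the compact set $\{W\le\sigma\}\subset\Omega$ one has $\omega\le c\,\dd$ for some $c>0$. Hence \eqref{KLsigma} holds with $\beta_\sigma(r,t):=\beta(cr,t)$.
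\end{proof}

\subsection{An example: initial states near $\partial\Omega$}\label{example}

Let $\Omega=\,]-1,1[$, $\T=\{0\}$, $U=\R$, and
\[
f(x,u)=-x(1-x^2),\qquad l(x,u)=x^2,\qquad W(x)=\frac{x^2}{1-x^2}.
\]
Hypothesis {\bf A} holds. The function $W$ is smooth and positive definite, all its sublevel sets are compact, and $W_0=+\infty$. Since $W'f=-2W$, we have $W'f+l\le-W<0$ on $\Omega\setminus\T$. Thus all the assumptions of \cite[Theorem 1.1]{LMR16} are met, with $p_0=1$.

The only trajectory from $z$ satisfies $W(x(t))=e^{-2t}W(z)$ and has $T_x=+\infty$. For each fixed $t$, therefore, $x(t)\to1$ as $z\to1^-$. A function $\beta$ as in Definition \ref{GAC} would satisfy $\beta(1,t)\ge1$ for all $t$, which is impossible in $\KL$. So one cannot in general replace $\omega$ by $\dd$ in \eqref{KLomega}.

\section{The gain of a single arc}\label{secstep}

\subsection{A preliminary result}

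We include the proof of a standard property of semiconcave functions (see \cite{CS04}).

\begin{lemma}\label{parab}
Let $\bar z\in\Omega\setminus\T$ and $p\in D^*W(\bar z)$. There is a quadratic polynomial $\varphi$ such that $\varphi(\bar z)=W(\bar z)$, $\nabla\varphi(\bar z)=p$, and $W\le\varphi$ near $\bar z$.
\end{lemma}

\begin{proof}
Take a closed ball in $\Omega\setminus\T$ centered at $\bar z$, and let $\rho$ be the constant in \eqref{sc} for this ball. There $W-2\rho|\cdot|^2$ is continuous and midpoint concave, hence concave. So, for each $y$ in the ball and each interior differentiability point $y'$,
\[
W(y)\le W(y')+\langle\nabla W(y'),y-y'\rangle+2\rho|y-y'|^2.
\]
Letting $y'\to\bar z$ with $\nabla W(y')\to p$, we see that
\[
\varphi(y):=W(\bar z)+\langle p,y-\bar z\rangle+2\rho|y-\bar z|^2
\]
has the required properties.
\end{proof}

\subsection{Proof of Proposition \ref{gain}}

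It suffices to find a positive lower bound for $g$ near each point $\bar z\in\Omega\setminus\T$. Pick one $p\in D^*W(\bar z)$ and take $\varphi$ from Lemma \ref{parab}. By \eqref{MRF}, some $v\in U$ satisfies $\langle p,f(\bar z,v)\rangle+p_0\,l(\bar z,v)<0$. By Hypothesis {\bf A$_0$}, there are then $\eta>0$ and a ball $B=B(\bar z,r)\subset\Omega\setminus\T$, with $0<r\le\dd(\bar z)/3$, on which
\begin{equation}\label{local}
W\le\varphi,\qquad\langle\nabla\varphi,f(\cdot,v)\rangle+p_0\,l(\cdot,v)\le-\eta.
\end{equation}

Choose $\tau\in\,]0,1]$ with $\tau\max_B|f(\cdot,v)|\le r/2$. For every $z\in B(\bar z,r/2)$, Peano's theorem provides a solution $y:[0,\tau]\to B$ of $\dot y=f(y,v)$, $y(0)=z$. This is an arc from $z$, because $\frac23\dd(\bar z)\le\dd\le\frac43\dd(\bar z)$ on $B$. Integrating \eqref{local} along $y$, we get
\[
W(y(\tau))+p_0\int_0^\tau l(y(t),v)\,dt\le\varphi(y(\tau))+p_0\int_0^\tau l(y(t),v)\,dt\le\varphi(z)-\eta\tau.
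\]
Therefore
\[
g(z)\ge\eta\tau-\big(\varphi(z)-W(z)\big)\qquad\forall z\in B(\bar z,r/2).
\]
Since $\varphi-W$ is continuous and vanishes at $\bar z$, it follows that $g\ge\eta\tau/2$ near $\bar z$. \qed

\begin{remark}
Inequality \eqref{MRF} was used for just one $p\in D^*W(x)$ at each $x$, so Theorem \ref{main} remains true under this weaker requirement. On the other hand, our switching times depend on the state. The argument does not give a feedback that works for all sufficiently fine partitions, as those of \cite{LM20,LM21} do.
\end{remark}

\end{document}
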